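# Global Convergence and Failure of Quantile Gradients in Policy Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantile gradients train a risk-averse policy from the temporal-difference errors of a quantile critic. Existing theory shows monotone improvement for a smoothed loss and an exact critic, but does not identify the limit. We prove that the sampled, unsmoothed Value-at-Risk (VaR) actor-critic converges almost surely to the optimum from any initialization, on a single time scale and without a reward density. We then answer the open question of Luo and Delage (2026a) on its Markovian variant. That variant can converge to a stochastically dominated policy with probability arbitrarily close to one, even with one state and two actions. Under full-support reward noise and a fine quantile grid, it converges to the optimal Markovian policy if the transition graph is acyclic, and a change of critic extends this guarantee to graphs with cycles.

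## 1 Introduction

Risk-averse reinforcement learning (RL) judges a policy by the lower tail of its return. Among tail criteria, VaR is attractive because it admits dynamic programming over pairs of a state and a risk level (Li et al., 2022; Hau et al., 2025). Luo and Delage (2026a) used this structure to build an actor-critic algorithm for VaR. They also derived a variant for Markovian policies and used it to accelerate policy gradient (PG) for conditional VaR (CVaR).

Their analysis leaves two gaps. First, their Bellman operator is shown to contract when the quantile loss is smoothed, and to have the correct fixed point when it is not. Neither statement shows that the actor-critic reaches an optimal policy. Second, they show that an optimal Markovian policy maximizes a surrogate objective built from its own value function. They leave open whether the updates find this policy from an arbitrary initialization.

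This work closes both gaps for tabular policies and a finite grid of quantile levels. We first prove that the unsmoothed actor-critic converges to the optimum (Theorem 3.2). We then show that the answer to the open question is negative, however fine the grid (Theorem 3.5). Finally, we show that the answer is positive for acyclic problems with full-support noise, and that the critic of Theorem 3.2 removes the failure caused by cycles (Theorem 3.6).

## 2 Background

### 2.1 VaR Optimization in RL

Random variables carry a tilde. A number $z$ is an $\alpha$-quantile of $\tilde x$ if $P[\tilde x<z]\le\alpha\le P[\tilde x\le z]$. The largest such number is $\mathrm{VaR}_\alpha[\tilde x]$.

We consider a Markov decision process (MDP) with a finite state set $\mathcal S$, initial state $s_0$, a finite action set $\mathcal A$ with $|\mathcal A|\ge2$, and discount $\gamma\in(0,1)$. An additional absorbing state $\dagger$ has zero reward. Each pair $(s,a)$ determines a joint law for the reward $\tilde r$ and next state $\tilde s'$. We assume $\bar r:=\max_{s,a}\mathbb E|\tilde r|<\infty$. With $\tilde g:=\sum_t\gamma^t\tilde r_t$, define
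$$v^*(s,\alpha):=\sup_\pi\mathrm{VaR}^\pi_\alpha[\tilde g\mid\tilde s_0=s],$$
where $\pi$ ranges over all history-dependent randomized policies.

### 2.2 Quantile Gradients

We use the levels $\tau_i=(i-\xi)/I$ for $i=1,\dots,I$, with an offset $\xi\in[\frac14,\frac34]$. The usual choice is $\xi=\frac12$ (Dabney et al., 2018). A critic $v$ assigns a number to each pair $x=(s,i)$, with $v(\dagger,\cdot)=0$. It need not be monotone in $i$. With $\partial l_\tau(\delta):=\tau-\mathbb I\{\delta<0\}$, the sampled and expected advantages are
$$\hat A_v(x;r,s'):=\frac1I\sum_{j=1}^I\partial l_{\tau_i}\big(r+\gamma v(s',j)-v(x)\big),\qquad A_v(x,a):=\mathbb E[\hat A_v(x;\tilde r,\tilde s')\mid s,a].$$
A critic also determines how the risk level is tracked along a trajectory (Hau et al., 2025):
$$y_{t+1}:=\frac{v(s_t,i_t)-r_t}{\gamma},\qquad i_{t+1}:=\min\{j: v(s_{t+1},j)\ge y_{t+1}\},\tag{1}$$
with $i_{t+1}:=I$ if the set is empty.

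We study the sampled forms of the two algorithms of Luo and Delage (2026a). As in their Algo. 4, both updates of an iteration use the current critic. Policies are tabular softmax with logits $\theta_k$, and $(\theta_0,v_0)$ is deterministic. The step sizes $\eta_k>0$ are deterministic, with $\sum\eta_k=\infty$ and $\sum\eta_k^2<\infty$. The constant $c>0$ is the ratio of the actor step to the critic step.

**VaR actor-critic (VaR-AC).** At iteration $k$, for each $x=(s,i)$, draw $a\sim\hat\pi_k(\cdot|x)$ and one transition $(r,s')$, and set
$$\begin{aligned}v_{k+1}(x)&=v_k(x)+\eta_k\hat A_{v_k}(x;r,s'),\\ \theta_{k+1}(x,\cdot)&=\theta_k(x,\cdot)+c\eta_k\hat A_{v_k}(x;r,s')\nabla\log\hat\pi_k(a|x).\end{aligned}\tag{2}$$

**Markovian VaR-PG.** At iteration $k$, run a stationary policy $\bar\pi_k(\cdot|s)$ from $s_0$ until termination or for $T$ steps. Draw $\alpha$ from a law $\nu$ on $(0,1)$, let $\tau_{i_0}$ be the nearest level, and compute $i_t$ by Eq. 1 with $v_k$. Then, for all $(s,i)$, set
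$$\begin{aligned}v_{k+1}(s,i)&=v_k(s,i)+\eta_k\sum_{t:\,s_t=s}\hat A_{v_k}((s,i);r_t,s_{t+1}),\\ \theta_{k+1}&=\theta_k+c\eta_k\sum_t\hat A_{v_k}((s_t,i_t);r_t,s_{t+1})\nabla\log\bar\pi_k(a_t|s_t).\end{aligned}\tag{3}$$
A point mass $\nu$ gives the single-level update. The choice $\nu=U(0,\alpha_0)$ gives the update used to boost CVaR-PG.

**Limitations of existing guarantees.** Luo and Delage (2026a) proved that $v\mapsto v+\eta\max_aA_v$ contracts when $l_\tau$ is replaced by the clipped soft loss $l^\kappa_{\epsilon,\tau}$ (their Proposition 3.1). For the unsmoothed loss, they identified the fixed point assuming densities and unique quantiles (Proposition 3.2). For the actor, they proved monotone improvement with the soft loss, bounded rewards, exact gradients and an exact critic (Appendix A.6).

Their later work (Luo and Delage, 2026b) proves global convergence for dynamic expectile and CVaR, again with exact policy evaluation. Hau et al. (2025) proved convergence of finite-horizon VaR Q-learning with the soft loss. Unsmoothed quantile critics have been analyzed asymptotically (Rowland et al., 2024) and in finite time (Cheng et al., 2026), but for a fixed policy. Single-time-scale actor-critic results such as Kumar et al. (2024) concern expected return, where the critic update is linear.

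## 3 Convergence of Quantile Gradients

### 3.1 The Unsmoothed VaR Actor-Critic

Let $\tilde j$ be an independent uniform index in $\{1,\dots,I\}$.

**Assumption 3.1.** For every $v$, $x=(s,i)$ and $a$, the variable $\tilde r+\gamma v(\tilde s',\tilde j)$ has a unique $\tau_i$-quantile, denoted $\mathcal B_av(x)$.

**Remark.** In every MDP, including one with deterministic rewards, this assumption holds for all but countably many offsets $\xi$. Indeed, it fails only if
$$z\mapsto\frac1I\sum_{s',j}P[\tilde s'=s',\ \tilde r<z-\gamma v(s',j)]$$
equals $\tau_i$ on an interval. Each summand is then constant on that interval. Each summand has countably many plateau values, and these do not depend on $v$. A uniformly random offset therefore satisfies the assumption almost surely.

Each $\mathcal B_a$ is monotone and a $\gamma$-contraction in the sup norm. Let $v_I^*$ be the fixed point of $\max_a\mathcal B_a$. Let $n_I$ be the least positive integer $n$ with $5I\bar r\gamma^n/(1-\gamma)\le I^{-2}$, and put $\epsilon_I:=(n_I+2)/I=O(\log I/I)$.

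**Theorem 3.2.** *Under Assumption 3.1, for every initialization and every $c>0$, VaR-AC satisfies the following almost surely.*

*(a) $v_k\to v_I^*$, and $\hat\pi_k(a|x)\to0$ whenever $\mathcal B_av_I^*(x)<v_I^*(x)$.*

*(b) Let $\epsilon_I<\tau_i<1-\epsilon_I$. For all large $k$, the policy that starts at $(s,i)$, acts by $\hat\pi_k$, and tracks levels with the critic equal to $v_k-1/I$ on $\mathcal S$ satisfies*
$$\mathrm{VaR}_{\tau_i+\epsilon_I}[\tilde g]\ \ge\ v^*(s,\tau_i-\epsilon_I)-5/I .$$

*With the soft loss and bounded rewards, Assumption 3.1 is unnecessary, and $v_k$ converges almost surely to the fixed point of the soft optimality operator on the grid.*

The difficulty is that the advantage may be discontinuous, and the critic need not track the current policy. The key step shows that the critic is nondecreasing along every limiting trajectory of the joint dynamics. The proof is in Appendix A.3.

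### 3.2 Failure in the Markovian Policy Class

**Assumption 3.3.** Given any $(s,a,s')$ of positive probability with $s\in\mathcal S$, the reward has a continuous, strictly increasing distribution function on $\mathbb R$.

**Assumption 3.4.** For a given $\alpha_0\in(0,1)$, exactly one deterministic stationary policy $\bar\pi^*$ attains $v^*(s_0,\alpha_0)$.

Assumption 3.3 holds, for example, under additive Gaussian noise, and it implies Assumption 3.1. Assumption 3.4 is the hypothesis under which Luo and Delage (2026a, Sec. 3.2) ask whether Eq. 3 converges to $\bar\pi^*$. Lim and Malik (2022) use a similar hypothesis for CVaR.

**Theorem 3.5.** *Fix $\gamma,\bar p\in(0,1)$ and a law $\nu$ on $(0,1)$. There are an integer $I_0$ and an MDP satisfying Assumption 3.3, with one non-terminal state and two actions, go and stop, such that the following hold.*

*(a) Always choosing go gives a strictly larger VaR, at every level in $(0,1)$, than any policy that stops with positive probability. In particular, Assumption 3.4 holds for every $\alpha_0$.*

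*(b) For all $I\ge I_0$, $T\ge1$, $v_0$, $(\eta_k)$ and $\zeta>0$, there is $\Lambda<\infty$ such that Markovian VaR-PG satisfies*
$$P[\bar\pi_k(\mathrm{go})\to0]\ge1-\zeta\qquad\text{whenever}\qquad\operatorname{logit}\bar\pi_0(\mathrm{go})+c\Lambda\le\operatorname{logit}\bar p .$$

For example, take $\bar p>0.99$ and an initial policy that chooses the optimal action with probability $0.99$. For any initial critic, the probability of failure tends to one as $c\to0$. For fixed $c$, it tends to one as $\bar\pi_0(\mathrm{go})\to0$.

*Construction and proof of (a).* Let $\Phi$ be the standard normal distribution function. The action go returns to $s_0$ and pays $\mathcal N(0,1-\gamma^2)$, so always choosing it yields a standard normal return. The action stop terminates and pays a reward with distribution function
$$Y(z):=\Phi(z)+b\,(1-\Phi(z))^2\,\Phi(z+L),$$
where $b\in(0,\frac18]$ is small and $L$ is large. The derivative of $Y$ lies between $(1-2b)\Phi'(z)$ and $\Phi'(z)+\Phi'(z+L)$. Hence the reward is integrable and Assumption 3.3 holds.

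Let $\tilde r_0,\tilde r_1,\dots$ be an infinite sequence of go rewards, and put $\tilde z_0=z$ and $\tilde z_{t+1}=(\tilde z_t-\tilde r_t)/\gamma$. Then $\Phi(\tilde z_t)$ is the martingale of conditional probabilities of $\{\sum_l\gamma^l\tilde r_l<z\}$. If a policy stops at time $\tilde n\le\infty$, optional stopping gives
$$P[\tilde g<z]=\Phi(z)+b\,\mathbb E\big[(1-\Phi(\tilde z_{\tilde n}))^2\,\Phi(\tilde z_{\tilde n}+L);\ \tilde n<\infty\big].\tag{4}$$
This exceeds $\Phi(z)$ for every $z$ if $P[\tilde n<\infty]>0$. ∎

Informally, stopping carries a rare large loss. The on-policy critic predicts that the agent will stop soon in any case, so it sees little benefit in postponing that loss. Meanwhile, convexity of $(1-u)^2$ makes each postponement look harmful. Appendix A.5 proves (b) along these lines.

### 3.3 Recovering Convergence in the Markovian Policy Class

The counterexample combines a cycle with an on-policy critic. Removing either one restores convergence. Call an MDP *acyclic* if no state of $\mathcal S$ can be visited twice. This includes every finite-horizon problem whose state records time.

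**Theorem 3.6.** *Let Assumptions 3.3 and 3.4 hold, let $\nu$ be the point mass at $\alpha_0$, and let $T\ge|\mathcal S|$. In each case below there is $I_0$, depending only on the MDP, $\alpha_0$ and $T$, such that $\bar\pi_k\to\bar\pi^*$ almost surely for all $I\ge I_0$, all initializations and all $c>0$.*

*(a) The MDP is acyclic and the algorithm is Markovian VaR-PG.*

*(b) The actor follows Eq. 3, but $v_k$ is supplied by VaR-AC running alongside it. If some transition leads to $s_0$, we also assume that $\bar\pi^*$ returns to $s_0$ with positive probability, and that every optimal policy starts with $\bar\pi^*(s_0)$.*

The MDP of Theorem 3.5 satisfies the conditions of (b). The proof is in Appendix A.6.

## 4 Conclusion and Future Work

The VaR actor-critic is globally convergent without smoothing, exact evaluation or separated time scales. Its Markovian reduction converges on acyclic problems under the assumptions above, but one self-loop suffices to make it fail.

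**Limitations and future work.** Our results are asymptotic and tabular. They concern one-step advantages without the CVaR-PG term, and VaR-AC samples a transition at every state–level pair. Theorem 3.6 uses full-support noise and literal uniqueness of $\bar\pi^*$, which forces every state to be reachable under $\bar\pi^*$. We do not obtain convergence rates.

## A Proofs

Several tools are borrowed.

- Limiting trajectories for discontinuous updates come from Benaïm et al. (2005), and were applied to quantile critics by Rowland et al. (2024).
- An asymptotically one-signed Bellman residual appears in Tsitsiklis (2002), and shrinking bounds on the critic in Tsitsiklis (1994).
- Lemma A.2 adapts logit conservation, automatic exploration and exponential potentials from the softmax literature (Agarwal et al., 2021; Mei et al., 2024; Baudry et al., 2025).
- Dynamic programming over thresholds is classical (Wu and Lin, 1999).
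- The counterexample was motivated by the fact that independent noise can create stochastic dominance (Pomatto et al., 2020).

### A.1 Two Lemmas on Recursions

Write $\mathbb E_k$ for expectation given the past before iteration $k$, and $C$ for constants independent of $k$. Let $J(\pi):=\mathrm{diag}(\pi)-\pi\pi^\top$ be the softmax Jacobian. All our increments are bounded by $C\eta_k$. Their deviations from their conditional means therefore sum to an $L^2$-bounded martingale, which converges almost surely.

We use the Robbins–Siegmund (1971) theorem: if $W_k,U_k,V_k\ge0$ are adapted and $\mathbb E_kW_{k+1}\le W_k-U_k+V_k$, then almost surely on $\{\sum V_k<\infty\}$, $W_k$ converges and $\sum U_k<\infty$. It also applies on the event that the inequality holds only for large $k$, as one sees by replacing $V_k$ with $(\mathbb E_kW_{k+1}-W_k+U_k)^+$.

Call a recursion $u_{k+1}=u_k+\beta_kf_k+e_k$ with $\beta_k\ge0$ *$\delta$-quiet from $n$* if $|\beta_kf_k|\le\delta$ and $|e_k+\dots+e_l|\le\delta$ for all $l\ge k\ge n$. For each $\delta>0$, our critic recursions are almost surely $\delta$-quiet from some $n$.

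**Lemma A.1.** *Suppose the recursion is $\delta$-quiet from $n$, and that $f_k\le-\lambda\le0$ whenever $n\le k<N$ and $u_k>b$. Then*
$$u_N\le\max\Big\{b+2\delta,\ u_n+\delta-\lambda\sum_{n\le k<N}\beta_k\Big\}.$$

*Proof.* Sum the recursion from the last $k\in[n,N]$ with $u_k\le b$, or from $n$ if there is none. ∎

This lemma bounds the critic in both algorithms. Put $R=4I\bar r$. Since $\frac1{4I}\le\tau_i\le1-\frac1{4I}$, Markov's inequality gives $A_v(x,a)\le0$ if $v(x)>R+\gamma\|v\|_\infty$, and $A_v(x,a)\ge0$ if $v(x)<-R-\gamma\|v\|_\infty$. If the recursions are $1$-quiet from $n$, induction on $N$ with Lemma A.1 applied to $\pm v_k(x)$ yields
$$\|v_N\|_\infty\le\max\{\|v_n\|_\infty+1,\ (R+2)/(1-\gamma)\},\qquad N\ge n.\tag{5}$$

**Lemma A.2.** *Let $\theta_k\in\mathbb R^{\mathcal A}$ and $w_k\in[0,C]$ be adapted. Put $Z_k=\sum_ae^{\theta_k(a)}$, $\pi_k=e^{\theta_k}/Z_k$ and $\Delta\theta_k=\theta_{k+1}-\theta_k$. Suppose*
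$$\sum_a\Delta\theta_k(a)=0,\qquad|\Delta\theta_k(a)|\le C\eta_k,\qquad\mathbb E_k|\Delta\theta_k(a)|\le C\eta_kw_k\pi_k(a).$$
*Then $1/Z_k\le C$, and the following hold almost surely on $\{\sum\eta_kw_k=\infty\}$.*

*(i) $\sum\eta_kw_k/Z_k=\infty$, and $\sum\eta_kw_k\pi_k(a)=\infty$ for every $a$.*

*(ii) If $\mathbb E_k\Delta\theta_k=c\eta_kw_kJ(\pi_k)Q_k$ with $Q_k$ adapted, then $\pi_k(a^*)\to1$ on the event $\{\liminf_k\min_{a\ne a^*}(Q_k(a^*)-Q_k(a))>0\}$.*

The hypotheses hold for Eq. 2 with $w_k=1$. They hold for Eq. 3 at state $s$ with $w_k=w_k(s)$, the conditional expected number of visits to $s$ in episode $k$.

*Proof.* The logit sum is constant, so Jensen's inequality bounds $Z_k$ from below.

(i) We have $\mathbb E_k|e^{-\theta_{k+1}(a)}-e^{-\theta_k(a)}|\le C\eta_kw_k/Z_k$. On $\{\sum\eta_kw_k/Z_k<\infty\}$, every $e^{-\theta_k(a)}$ therefore has finite total variation almost surely. All logits are then bounded below. Since their sum is constant, they are also bounded above. Thus $Z_k$ is bounded and $\sum\eta_kw_k<\infty$, which proves the first claim.

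If $\sum\eta_kw_k\pi_k(a)<\infty$, then $\theta_k(a)$ has finite total variation. Since $1/Z_k=\pi_k(a)e^{-\theta_k(a)}$, this contradicts the first claim.

(ii) Put $p_k=\pi_k(a^*)$. Fix a rational $\delta>0$, and work on the event that the gap eventually exceeds $\delta$. Using $e^{-u}\le1-u+u^2$ for $|u|\le1$, we eventually have
$$\mathbb E_ke^{-\theta_{k+1}(a^*)}\le e^{-\theta_k(a^*)}-c\delta\eta_kw_k(1-p_k)/Z_k+C\eta_k^2 .$$
Robbins–Siegmund and (i) give $\limsup p_k=1$. By Taylor's formula,
$$p_{k+1}-p_k=c\eta_kw_k\,p_k\sum_a\pi_k(a)\big[(JQ_k)(a^*)-(JQ_k)(a)\big]+e_k,$$
where $\sum e_k$ converges and $(JQ_k)(a)=\pi_k(a)(Q_k(a)-\langle\pi_k,Q_k\rangle)$. For large $k$, the brackets are nonnegative whenever $p_k\ge\frac12$. Given $\epsilon<\frac14$, choose a large $n$ such that $p_n>1-\epsilon$ and all later block sums of $e_k$ have size below $\epsilon$. Induction gives $p_k\ge1-2\epsilon$ for all $k\ge n$. ∎

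### A.2 Approximation by the Grid

Put $F_v(s,z):=\frac1I\#\{j:v(s,j)<z\}$ and
$$K_aF(s,z):=\mathbb E\big[F(\tilde s',(z-\tilde r)/\gamma)\mid s,a\big],$$
always with $F(\dagger,z)=\mathbb I\{z>0\}$. Then $K_aF_v(s,z)=P[\tilde r+\gamma v(\tilde s',\tilde j)<z]$ and $A_v((s,i),a)=\tau_i-K_aF_v(s,v(s,i))$.

Let $\mathcal P=(\mathcal P_s)$ be a family of nonempty finite sets of mixed actions. Without Assumption 3.3, we use only $\mathcal P_s=\mathcal A$. For $p\in\mathcal P_s$, define $K_p$ and $\mathcal B_p$ by drawing the action from $p$. Let $v_{\max}$ and $v_{\min}$ be the fixed points of $\max_p\mathcal B_p$ and $\min_p\mathcal B_p$.

Let $F_{\inf}(s,z)$ and $F_{\sup}(s,z)$ be the infimum and supremum of $P[\tilde g<z\mid\tilde s_0=s]$ over history-dependent policies whose action law at each state $s'$ lies in $\operatorname{conv}\mathcal P_{s'}$. When all $\mathcal P_s=\mathcal A$, we have $v_{\max}=v_I^*$, and we write $F^*:=F_{\inf}$.

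**Lemma A.3.** *For $(v,F)=(v_{\max},F_{\inf})$ or $(v_{\min},F_{\sup})$, we have $\|v\|_\infty\le4I\bar r/(1-\gamma)$ and*
$$F\big(s,v(s,i)-\tfrac1I\big)-\epsilon_I\ \le\ \tau_i\ <\ F\big(s,v(s,i)+\tfrac2I\big)+\epsilon_I .$$
*Under Assumption 3.3, $F(s,\cdot)$ is a continuous, strictly increasing distribution function for each $s\in\mathcal S$, and $F^*=\min_aK_aF^*$.*

*Proof.* Markov's inequality gives $|\mathcal B_p0|\le4I\bar r$, which implies the norm bound.

Let $\mathcal K$ be $\min_pK_p$ in the first case and $\max_pK_p$ in the second, and put $H=\mathcal KF_v$. By the definition of $\mathcal B_p$, we have $H(s,z)>\tau_i$ exactly when $z>v(s,i)$. Hence $\|F_v-H\|_\infty\le1/I$. Since $\mathcal K$ is nonexpansive, $\|H-\mathcal K^nF_v\|_\infty\le(n-1)/I$.

By backward induction, $\mathcal K^nF_v(s,z)$ is the infimum, or respectively the supremum, over the allowed policies of
$$P\Big[\sum_{t<n}\gamma^t\tilde r_t+\gamma^nv(\tilde s_n,\tilde j)<z\Big].$$
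For $n=n_I$, the variable inside is within $I^{-2}$ of $\tilde g$ in $L^1$. The two therefore differ by more than $1/I$ with probability at most $1/I$. It follows that
$$F(s,z-\tfrac1I)-\tfrac{n_I}I\le H(s,z)\le F(s,z+\tfrac1I)+\tfrac{n_I}I .$$
Taking $z=v(s,i)$ and $z=v(s,i)+1/I$ proves the inequalities.

Under Assumption 3.3, the distribution functions $\mathcal K^nF_0(s,\cdot)$, $n\ge1$, inherit a common modulus of continuity from the reward laws. The same $L^1$ estimate, with $v=0$ and $n\to\infty$, then shows that they converge uniformly to $F$. So $F$ is a continuous distribution function and $F=\mathcal KF$. Each $K_pF$ is strictly increasing, and hence so is $F$. ∎

Under Assumption 3.3, uniform continuity gives the following consequence. For each $\epsilon>0$ there is $\delta_0>0$ such that, for all large $I$, every $v$ with $v_{\min}-\delta_0\le v\le v_{\max}+\delta_0$ satisfies
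$$F_{\inf}(s,v(s,i))-\epsilon\le\tau_i\le F_{\sup}(s,v(s,i))+\epsilon,\qquad F_{\inf}-2\epsilon\le F_v\le F_{\sup}+2\epsilon.\tag{6}$$
The second pair of bounds follows from the first by counting levels, once $1/I\le\epsilon$. Likewise, if $\|v-v_I^*\|_\infty\le\delta_0$, then Eq. 6 holds with $F^*$ in place of both $F_{\inf}$ and $F_{\sup}$.

### A.3 Proof of Theorem 3.2

For later use, we prove (a) in a slightly more general form. Only the pairs in a set $X$ follow Eq. 2. The other critic coordinates entering these updates converge almost surely to deterministic limits, and are frozen at those limits when we define fixed points. The critic is assumed bounded, as Eq. 5 guarantees in our applications. For each of the finitely many maps $d:X\to\mathcal A$, let $v^d$ be the unique solution of $v(x)=\mathcal B_{d(x)}v(x)$, $x\in X$.

We can write
$$A_v(x,a)=\sum_{x'}f_{xax'}\big(\gamma v(x')-v(x)\big),$$
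where each $f_{xax'}$ is nondecreasing and right-continuous. Define $A^-_v$ by taking left limits of these functions. Then $A_v$ is upper semicontinuous in $v$, and $A_v^-$ is lower semicontinuous. Uniqueness of quantiles gives
$$v(x)<\mathcal B_av(x)\iff A_v^-(x,a)>0,\qquad v(x)>\mathcal B_av(x)\iff A_v(x,a)<0.\tag{7}$$

**Limit paths.** Up to terms whose series converge almost surely, the increments of $v_k(x)$ and $\hat\pi_k(\cdot|x)$ are
$$\eta_k\langle\hat\pi_k(\cdot|x),A_{v_k}(x,\cdot)\rangle\qquad\text{and}\qquad c\eta_kJ(\hat\pi_k(\cdot|x))^2A_{v_k}(x,\cdot).$$
Place iteration $k$ at time $\sum_{l<k}\eta_l$. Interpolate $(\hat\pi_k,v_k)$ linearly and $A_{v_k}$ as a step function.

By Arzelà–Ascoli and weak-$*$ compactness, every sequence of time shifts tending to infinity has a subsequence with a limit $(\pi,v,G)$ on $\mathbb R$. Here $(\pi,v)$ is a bounded Lipschitz function and a locally uniform limit, and $G$ is the weak-$*$ limit of the advantages. We call this a *limit path*. For $x\in X$ and almost every $t$,
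$$\dot v_x=\langle\pi_x,G_x\rangle,\qquad\dot\pi_x=cJ(\pi_x)^2G_x,\qquad A^-_{v(t)}\le G(t)\le A_{v(t)}.\tag{8}$$
The inequalities follow from semicontinuity and Fatou's lemma. Coordinates outside $X$ are constant.

**First step: $v$ is nondecreasing on every limit path.** Suppose $m:=\min_{x\in X}\operatorname{ess\,inf}_t\dot v_x(t)<0$. Fix $x\in X$ and put $u_{x'}=\gamma v_{x'}-v_x$. At almost every time with $\dot v_x<\gamma m$, we have $\dot u_{x'}>0$ for all $x'$.

A Lipschitz function has zero derivative almost everywhere on each of its level sets, and each $f_{xax'}$ has countably many jumps. Therefore
$$G_x(t)=A_{v(t)}(x,\cdot)\quad\text{for almost every }t\text{ with }\dot v_x(t)<\gamma m.\tag{9}$$

The function $g(t):=\langle\pi_x(t),A_{v(t)}(x,\cdot)\rangle$ is upper semicontinuous, so $O:=\{t:g(t)<\gamma m\}$ is open. Consider a component of $O$. There $\dot v_x\le g<\gamma m$ almost everywhere, so every $u_{x'}$ increases and $A(t):=A_{v(t)}(x,\cdot)$ is nondecreasing. The product rule for functions of bounded variation, with Eqs. 8 and 9, gives
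$$dg=\langle\pi_x,dA\rangle+c\,\|J(\pi_x)A\|_2^2\,dt\ \ge0 .$$
If the component had a finite left endpoint $t_1$, right-continuity of the $f_{xax'}$ would give $g(t_1)=g(t_1+)<\gamma m$. This is impossible because $t_1\notin O$. If the component were unbounded to the left, $v_x$ would be unbounded. Hence $O$ is empty.

Eq. 9 now shows that $\dot v_x\ge\gamma m$ almost everywhere. Since $x$ was arbitrary, $m\ge\gamma m$, a contradiction.

**Second step: if $v$ is constant on $(-\infty,0]$ along a limit path, its value there is some $v^d$.** Otherwise, by Eq. 7, there are $x$ and $\delta>0$ for which $\mathcal A$ splits into sets $\mathcal A_+$ and $\mathcal A_-$, with $G_x\ge\delta$ on $\mathcal A_+$ and $G_x\le-\delta$ on $\mathcal A_-$ for almost every $t\le0$.

Since $G$ is bounded and $\langle\pi_x,G_x\rangle=0$, the mass $p=\pi_x(\mathcal A_+)$ stays bounded away from $0$ and $1$. Eq. 8 gives
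$$\dot p=c(1-p)\sum_{a\in\mathcal A_+}\pi_x(a)^2G_x(a)-cp\sum_{a\in\mathcal A_-}\pi_x(a)^2G_x(a)\ \ge\ \frac{c\delta\min(p,1-p)}{|\mathcal A|}.$$
A bounded function cannot satisfy this on a half-line.

**Third step: $v_k$ converges to some $v^d$.** Let $V$ be the interpolation of $\sum_{x\in X}v_k(x)$. Suppose $V$ does not converge. Choose $\liminf V<b_1<b_2<\limsup V$ with $b_1\ne\sum_{x\in X}v^d(x)$ for all $d$. There are intervals $[\sigma_n',\sigma_n]$ tending to infinity on which $V\ge b_1$, with $V(\sigma_n')=b_2$ and $V(\sigma_n)=b_1$.

Their lengths tend to infinity, since otherwise some limit path would decrease. Along a limit path of the shifts by $\sigma_n$, the sum of coordinates is thus at least $b_1$ for $t\le0$, and equals $b_1$ at $t=0$. By the first step, $v$ is constant for $t\le0$. This contradicts the second step.

So $V$ converges, and $v$ is constant on every limit path. Every limit point of $v_k$ is therefore some $v^d$. These points are finitely many and the increments vanish, so $v_k$ converges.

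**Fourth step: the limit is optimal.** Fix $d$, $x$ and $a$, and work on the event $\{v_k\to v^d\}$. Write $p_k=\hat\pi_k(a|x)$ and define
$$\phi_k:=\theta_k(x,a)+c\,p_k\,\big(v_k(x)-v^d(x)\big).$$
Let $a_k$ and $\hat A_k$ be the sampled action and advantage at $x$. Eq. 2 gives
$$\phi_{k+1}-\phi_k=c\eta_k\hat A_k\mathbb I\{a_k=a\}+c(p_{k+1}-p_k)\big(v_{k+1}(x)-v^d(x)\big).\tag{10}$$
All logits move by at most $C\eta_k$, so $|p_{k+1}-p_k|\le C\eta_kp_k$. The last term thus has size at most $C\eta_kp_k(|v_k(x)-v^d(x)|+\eta_k)=o(\eta_kp_k)$. The first term has conditional mean $c\eta_kp_kA_{v_k}(x,a)$ and conditional second moment at most $C\eta_k^2p_k$.

Suppose $\mathcal B_av^d(x)>v^d(x)$. By Eq. 7 and semicontinuity, $A_{v_k}(x,a)\ge\delta>0$ eventually. Then, for large $k$,
$$\mathbb E_ke^{-\phi_{k+1}}\le e^{-\phi_k}-\tfrac12c\delta\,\eta_kp_ke^{-\phi_k}.$$
Since $p_ke^{-\phi_k}=(1+o(1))/Z_k$, Robbins–Siegmund contradicts Lemma A.2(i). So almost surely the limit satisfies $v^d=\max_a\mathcal B_av^d$.

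Suppose instead that $\mathcal B_av^d(x)<v^d(x)$. Then $A_{v_k}(x,a)\le-\delta<0$ eventually. Eq. 10 and $\sum\eta_kp_k=\infty$ give $\phi_k\to-\infty$. Hence $p_k=e^{\theta_k(x,a)}/Z_k\to0$, which proves (a).

**The soft loss.** The derivative $\partial l^\kappa_{\epsilon,\tau}$ is continuous and strictly increasing, with $0<\partial l^\kappa_{\epsilon,\tau}(\delta)/\delta\le1/\kappa$ for $\delta\ne0$. Once $\eta_k\le\kappa$, each update is a convex combination of $v_k(x)$ and its targets. With bounded rewards, $v_k$ and $\hat A_{v_k}$ are therefore bounded deterministically.

Define $\mathcal B_av(x)$ as the root $z$ of $\mathbb E[\partial l^\kappa_{\epsilon,\tau_i}(\tilde r+\gamma v(\tilde s',\tilde j)-z)]=0$. This is a $\gamma$-contraction satisfying Eq. 7, so the four steps apply unchanged. The limit solves $\max_aA_v(x,a)=0$.

**Proof of (b).** Let $v$ be the shifted critic. For large $k$, we have $v_I^*-2/I\le v\le v_I^*$ and $\gamma v(x')-v(x)\ge\gamma v_I^*(x')-v_I^*(x)$ for all $x'$ and all non-terminal $x$. So $A_v\ge A_{v_I^*}$. Part (a) and Eq. 7 then give $\langle\hat\pi_k(\cdot|x),A_v(x,\cdot)\rangle\ge-o(1)$.

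Say that tracking *fails* when the set in Eq. 1 is empty. Put $m_t=\tau_{i_t}$ before the first failure, and $m_t=1$ from then on. If there has been no failure by time $t$ and $s_t\ne\dagger$, then $m_{t+1}\le F_v(s_{t+1},y_{t+1})+1/I$. The conditional mean of $F_v(s_{t+1},y_{t+1})$ is $\tau_{i_t}-\langle\hat\pi_k,A_v\rangle\le m_t+o(1)$. After termination, $m_t$ is constant. The probability of a failure by time $n=n_I$ is thus at most $\tau_i+n/I+o(1)$.

Without a failure, $\sum_{t<n}\gamma^tr_t+\gamma^nv(s_n,i_n)\ge v(s,i)$. Using $v\le v_I^*$ and the tail estimate in Lemma A.3, we obtain
$$P[\tilde g<v(s,i)-1/I]\le\tau_i+\epsilon_I$$
for large $k$. Hence $\mathrm{VaR}_{\tau_i+\epsilon_I}[\tilde g]\ge v_I^*(s,i)-3/I$. Lemma A.3 also gives $v^*(s,\tau_i-\epsilon_I)\le v_I^*(s,i)+2/I$. ∎

### A.4 Analysis for the Markovian Critic

The mean critic increment in Eq. 3 is $\eta_kw_k(s)\sum_a\bar\pi_k(a|s)A_{v_k}((s,i),a)$.

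**Lemma A.4.** *Let Assumption 3.3 hold and fix $\mathcal P$.*

*(i) Almost surely on the event that $\sum\eta_kw_k(s)=\infty$ and $\operatorname{dist}(\bar\pi_k(\cdot|s),\operatorname{conv}\mathcal P_s)\to0$ for all $s$,*
$$v_{\min}\le\liminf v_k\le\limsup v_k\le v_{\max}.$$

*(ii) Let $\mathcal S=\{s_0\}$. For each $\delta\in(0,1]$ and $n$, there is a deterministic $n'\ge n$, independent of $c$ and $\theta_0$, with the following property. If the critic is $\delta$-quiet from $n$, $N\ge n'$, and $\bar\pi_k\in\operatorname{conv}\mathcal P_{s_0}$ for all $k<N$, then*
$$v_{\min}-\tfrac{3\delta}{1-\gamma}\le v_N\le v_{\max}+\tfrac{3\delta}{1-\gamma}.$$

*Proof.* Suppose $v_k\le u$ from some time on. Fix $x=(s,i)$ and put $b=\max_p\mathcal B_pu(x)+\delta/2$. If $v_k(x)>b$, then for each $p\in\mathcal P_s$,
$$\tau_i-K_pF_{v_k}(s,v_k(x))\le\tau_i-K_pF_u(s,b)\le-2\lambda,$$
where $\lambda>0$ depends on $u$ and $\delta$ but not on $k$. The bound extends to $\operatorname{conv}\mathcal P_s$, and holds with $-\lambda$ in a neighborhood of it. Lemma A.1 gives $v_k\le\max_p\mathcal B_pu+\frac52\delta$ eventually.

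Start from the bound in Eq. 5 and repeat this argument. By contraction, finitely many rounds give $v_k\le v_{\max}+3\delta/(1-\gamma)$. The lower bound is symmetric, and letting $\delta\to0$ proves (i).

In (ii), we have $w_k\ge1$ and $\|v_n\|_\infty\le\|v_0\|_\infty+T\sum_{k<n}\eta_k$. The initial bound, the number of rounds and their durations can thus be fixed deterministically. ∎

### A.5 Proof of Theorem 3.5(b)

We omit the state, write $K=K_{\mathrm{go}}$, and let $\mathcal P$ consist of the go probabilities $0$ and $\bar p$. Put $\Psi:=\Phi+b(1-\Phi)^2$, so that $Y\le\Psi$. With $\tilde z_t$ as in Eq. 4, define
$$\sigma(z):=\operatorname{Var}\Phi(\tilde z_1),\qquad e_L(z):=\min\Big\{1,\ \sum_{t\ge0}\min\big(\bar p^{\,t},\ \mathbb E[1-\Phi(\tilde z_t+L)]\big)\Big\}.$$
The function $\sigma$ is positive and continuous, and $K\Psi=\Psi+b\sigma$. The function $e_L$ is nonincreasing, and tends to zero pointwise as $L\to\infty$ by dominated convergence.

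**First step: comparing the two actions.** A policy allowed by $\mathcal P$ satisfies $P[\tilde n\ge t]\le\bar p^{\,t}$. Hence $\mathbb E[1-\Phi(\tilde z_{\tilde n}+L)]\le e_L(z)$. Jensen's inequality gives $\mathbb E(1-\Phi(\tilde z_{\tilde n}))^2\ge(1-\Phi(z))^2$. Eq. 4 therefore yields
$$\max\{\Phi,\ \Psi-be_L\}\le F_{\inf}\le F_{\sup}\le\Phi+b .$$
Let $v$ satisfy Eq. 6, with $\epsilon+1/I\le b$. At $z=v(i)$,
$$A_v(i,\mathrm{stop})-A_v(i,\mathrm{go})=KF_v(z)-Y(z)\ \ge\ b\sigma(z)-bKe_L(z)-2\epsilon .\tag{11}$$

**Second step: the sign of the actor update.** Write $\hat z_t=v(i_t)$ for the values tracked along a sequence of go rewards. Eq. 6 gives $|\Phi(\hat z_0)-\alpha|\le2b$, where $\alpha\sim\nu$. It also gives $\Phi(v(I))\ge1-2b$, so $v(I)\ge0$. Eq. 1 then implies $\hat z_{t+1}\ge\min\{(\hat z_t-\tilde r_t)/\gamma,0\}$. On $\{\alpha\ge3b\}$, induction gives
$$\hat z_t\ \ge\ \tilde u_t:=-\gamma^{-t}\Big(|\Phi^{-1}(b)|+\sum_{l<t}|\tilde r_l|\Big).$$

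We choose the constants in the following order.

1. Take $\beta\le\frac14$ with $\nu([2\beta,1-2\beta])\ge\frac12$. Put $\sigma_0=\min\{\sigma(z):\beta\le\Phi(z)\le1-\beta\}>0$.
2. Take $b\le\beta/2$ with $\nu((0,3b))\le(1-\bar p)\sigma_0/8$.
3. Take $L$ with $\sum_t\bar p^{\,t}\,\mathbb E[Ke_L(\tilde u_t)]\le\sigma_0/8$, which is possible by dominated convergence.
4. Take $\epsilon\le b(1-\bar p)\sigma_0/16$. Then take $\delta_0$ and $I_0\ge1/\epsilon$ as required for Eq. 6.

These choices give $\mathbb E\sigma(\hat z_0)\ge\sigma_0/2$. For every $p\le\bar p$ and $T\ge1$, Eq. 11 now implies
$$\sum_{t<T}p^t\,\mathbb E\big[A_v(i_t,\mathrm{stop})-A_v(i_t,\mathrm{go})\big]\ \ge\ b\sigma_0\big(\tfrac12-\tfrac18-\tfrac18-\tfrac18\big)=\frac{b\sigma_0}8 .$$
Put $p_k=\bar\pi_k(\mathrm{go})$ and $\ell_k=\operatorname{logit}p_k$. An episode reaches time $t$ with probability $p_k^t$, independently of the go rewards. The mean increment of $\ell_k$ is thus $-2c\eta_kp_k(1-p_k)$ times the sum above. Whenever $p_k\le\bar p$ and $v_k$ satisfies Eq. 6,
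$$\mathbb E_k[\ell_{k+1}-\ell_k]\le-\tfrac14cb\sigma_0\,\eta_kp_k(1-p_k).\tag{12}$$

**Third step: the iterates are trapped.** Choose $\delta\le1$ with $3\delta/(1-\gamma)\le\delta_0$. Note that $|\ell_{k+1}-\ell_k|\le2cT\eta_k$. By Doob's maximal inequality, there is $n$, independent of $c$ and $\theta_0$, such that both of the following hold with probability at least $1-\zeta$:

- the critic is $\delta$-quiet from $n$;
- after $n$, all block sums of the martingale part of $\ell_k$ have size at most $c$.

Work on this event. Take $n'$ from Lemma A.4(ii), and put $\Lambda=1+2T\sum_{k<n'}\eta_k$. The hypothesis on $\ell_0$ gives $\ell_k\le\operatorname{logit}\bar p-c$ for $k\le n'$.

Suppose $N\ge n'$ and $p_k\le\bar p$ for all $k\le N$. Lemma A.4(ii) gives Eq. 6, and hence Eq. 12, for $n'\le k\le N$. So $\ell_{N+1}\le\ell_{n'}+c\le\operatorname{logit}\bar p$. By induction, Eq. 12 holds for all $k\ge n'$.

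From $n'$ on, $\ell_k$ is therefore the sum of a convergent sequence and a nonincreasing one. A finite limit would contradict Eq. 12 and $\sum\eta_k=\infty$. Thus $p_k\to0$. ∎

### A.6 Proof of Theorem 3.6

Put $D(s,a,z):=K_aF^*(s,z)-F^*(s,z)\ge0$, and let $z^*$ solve $F^*(s_0,z^*)=\alpha_0$. Call $s\in\mathcal S$ *entered* if some transition leads to it.

Assumption 3.4 implies that $\bar\pi^*$ visits every state with positive probability, since its action at an unvisited state could be changed freely. In case (a), $s_0$ is therefore not entered. In both cases, $\bar\pi^*$ visits every entered state at a positive time with positive probability.

**Lemma A.5.** *At each entered state $s$, the return of $\bar\pi^*$ has distribution function $F^*(s,\cdot)$, and $D(s,a,\cdot)\equiv0$ exactly when $a=\bar\pi^*(s)$. Moreover, $D(s_0,a,z^*)=0$ exactly when $a=\bar\pi^*(s_0)$.*

*Proof.* Run any policy from $s$, with $\tilde z_0=z$ and $\tilde z_{t+1}=(\tilde z_t-\tilde r_t)/\gamma$. Then $\tilde z_t\to+\infty$ on $\{\tilde g<z\}$, and $\tilde z_t\to-\infty$ on $\{\tilde g>z\}$. Telescoping $\mathbb EF^*(\tilde s_t,\tilde z_t)$ gives
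$$P[\tilde g<z]\ \le\ F^*(s,z)+\sum_t\mathbb ED(\tilde s_t,\tilde a_t,\tilde z_t)\ \le\ P[\tilde g\le z].\tag{13}$$
Since $\min_aD=0$, some policy makes the sum vanish. Hence $v^*(s_0,\alpha_0)=z^*$, and every policy that makes the sum vanish from $(s_0,z^*)$ is optimal.

Under a stationary policy, rewards are independent given the state–action path. So $\tilde g$ has no atoms, and Eq. 13 holds with equality. Optimality of $\bar\pi^*$ thus forces $D=0$ almost surely along its trajectory. Given the path up to a time $t\ge1$, the variable $\tilde z_t$ has full support. By continuity, $D(s,\bar\pi^*(s),\cdot)\equiv0$ at every entered state. Eq. 13 then identifies the return law from these states.

Let $a\ne\bar\pi^*(s)$. Suppose that $D(s,a,\cdot)\equiv0$, or that $s=s_0$ is not entered and $D(s_0,a,z^*)=0$. Switching to $a$ at $s$ would give a second optimal deterministic stationary policy, which is excluded. If $s_0$ is entered and $D(s_0,a,z^*)=0$, then playing $a$ and afterwards keeping $D=0$ is optimal. This is excluded in (b). ∎

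For each entered $s$ and $a\ne\bar\pi^*(s)$, choose a closed interval $U_{sa}$ of length $2h>0$ on which $D(s,a,\cdot)\ge\delta>0$, with $h$ and $\delta$ common to all pairs. Choose $M$ such that $[-M,M]$ contains these intervals and
$$F_{\sup}(s_0,-M)<\alpha_0<F^*(s_0,M),$$
where $F_{\sup}$ refers to all policies. We need the following rounding property.

**(R)** $|v_k(s_0,i_0)|\le M$, and for all $s\in\mathcal S$ and $y\in[-M,M]$, the index $j$ that Eq. 1 selects for the target $y$ satisfies $v_k(s,j)\in[y,y+h]$.

**First step: (R) gives an advantage gap.** The mean increment of $\theta_k(s,\cdot)$ is $c\eta_kw_k(s)J(\bar\pi_k(\cdot|s))Q_k(s,\cdot)$, where
$$Q_k(s,a):=\frac1{w_k(s)}\,\mathbb E_k\sum_{t:\,s_t=s}A_{v_k}((s,i_t),a).$$
Suppose $|F_{v_k}-F^*|\le2\epsilon$ at all successors of $s$. Put $a^*=\bar\pi^*(s)$. With $z=v_k(s,i)$,
$$A_{v_k}((s,i),a^*)-A_{v_k}((s,i),a)\ge D(s,a,z)-D(s,a^*,z)-4\epsilon .\tag{14}$$

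By Assumption 3.3 and compactness, there is $\rho>0$, independent of $I$, with the following property. For every $z\in[-M,M]$, every reward law and every $U_{sa}$, the target $(z-\tilde r)/\gamma$ falls in the left half of $U_{sa}$ with probability at least $\rho$. Under (R), the next tracked value then lies in $U_{sa}\subseteq[-M,M]$.

Given any state–action path reaching $s$ at a time $1\le t<T$, it follows that $v_k(s,i_t)\in U_{sa}$ with probability at least $\rho^T$. If $\epsilon\le\delta\rho^T/8$, each such visit has conditional mean advantage gap at least $\delta\rho^T/2$.

**Second step: proof of (b).** By Theorem 3.2, for large $I$ the critic eventually satisfies Eq. 6 with $F^*$ on both sides. Take $\epsilon$ small and $1/I\le\epsilon$. Then $v_k(s,1)<-M$ and $v_k(s,I)>M$, while $v_k(s_0,i_0)$ is as close to $z^*$ as we wish.

The index selected for $y\in[-M,M]$ has $v_k(s,j-1)<y\le v_k(s,j)$. Hence
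$$F^*(s,v_k(s,j))\le F^*(s,y)+3\epsilon<F^*(s,y+h)$$
for small $\epsilon$, which proves (R). The visit to $s_0$ at time zero also has a positive gap, by Eq. 14 and Lemma A.5. So the gap condition of Lemma A.2(ii) holds at every state.

Since $w_k(s_0)\ge1$, the policy converges at $s_0$. Every other state $s$ is reached under $\bar\pi^*$ by a path of length less than $|\mathcal S|$. Once the policy converges at the earlier states of that path, $\liminf w_k(s)>0$, and Lemma A.2(ii) applies at $s$. Induction along the path proves (b).

**Third step: (R) in case (a).** Episodes are never truncated, so $w_k(s')\ge w_k(s)\bar\pi_k(a|s)P(s'|s,a)$. Applying Lemma A.2(i) along paths from $s_0$ gives $\sum\eta_kw_k(s)=\infty$ for all $s$. By Lemma A.4(i), Eq. 6 eventually holds with all $\mathcal P_s=\mathcal A$. For small $\epsilon$, this gives $|v_k(s_0,i_0)|\le M$.

Choose $\beta\in(0,\frac1{10}]$ and then $M'\ge M$ such that, for all $s$,
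$$F^*(s,-M)\ge4\beta,\quad F_{\sup}(s,M)\le1-4\beta,\quad F_{\sup}(s,-M')<\beta,\quad F^*(s,M')>1-\beta .$$
Take $\epsilon\le\beta$ and $1/I\le\beta$, and call the levels in $[2\beta,1-2\beta]$ *central*. At least half of the levels are central, and by Eq. 6 their critic values lie in $[-M',M']$. Eq. 6 also shows that the index selected for $y\in[-M,M]$ has $j\ge2$ and $v_k(s,j-1)<y\le v_k(s,j)$, with both levels central.

Since half of the successor values lie in $[-M',M']$, Assumption 3.3 provides $\lambda>0$, independent of $I$, such that $\tilde r+\gamma v_k(\tilde s',\tilde j)$ falls in each subinterval of $[-M',M']$ of length $h/2$ with probability at least $\lambda$, under every action.

For adjacent central levels, put $d_k=v_k(s,j)-v_k(s,j-1)$. When $k$ is large and $d_k>h/2$, the mean increment of $d_k$ is at most $\eta_kw_k(s)(1/I-\lambda)$. For $I\ge2/\lambda$, Lemma A.1 gives $\limsup d_k\le h/2$. So (R) holds eventually.

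**Fourth step: proof of (a).** Treat the states $s\ne s_0$ in reverse topological order. Suppose the policy converges to $\bar\pi^*$ at all strict descendants of $s$. Let $\mathcal P$ prescribe $\bar\pi^*$ at those states and allow all actions elsewhere. By Lemma A.5, $F_{\inf}=F_{\sup}=F^*$ at the successors of $s$.

Lemma A.4(i) and Eq. 6 now give the hypothesis of Eq. 14. The first step and Lemma A.2(ii) yield convergence at $s$. Only finitely many families $\mathcal P$ occur, so one $I_0$ serves for all of them.

It remains to treat $s_0$. Let $\mathcal P$ prescribe $\bar\pi^*$ at all other states. Then $v_{\min}=v_{\max}$ at those states, so $v_k$ converges there to a deterministic limit $v$ with $|F_v-F^*|\le2\epsilon$. The state $s_0$ is visited once per episode, so $v_k(s_0,i_0)$ and $\theta_k(s_0,\cdot)$ follow Eq. 2. By Appendix A.3 with $X=\{(s_0,i_0)\}$, the policy at $s_0$ concentrates on $\arg\max_a\mathcal B_av(s_0,i_0)$.

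Put $a^*=\bar\pi^*(s_0)$. By Lemma A.5, there is $z'$ slightly below $z^*$ such that
$$K_{a^*}F^*(s_0,z')<\alpha_0<K_aF^*(s_0,z')\qquad\text{for all }a\ne a^* .$$
For small $\epsilon$ and large $I$, these inequalities persist with $F_v$ and $\tau_{i_0}$ in place of $F^*$ and $\alpha_0$. Thus $\mathcal B_{a^*}v(s_0,i_0)>z'>\mathcal B_av(s_0,i_0)$ for all $a\ne a^*$, and the policy at $s_0$ converges to $\bar\pi^*(s_0)$. ∎
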